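\documentclass[12pt]{article}
\usepackage[textwidth=6in,top=1.2in,bottom=1.2in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{natbib}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{assumption}{Assumption}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\newcommand{\PP}{\mathbb P}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\cR}{\mathcal R}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\pen}{\mathrm{pen}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{The minimax cost of selecting generalized linear nuisance models for doubly robust functionals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Choosing among $M$ regression models of dimension $d$ costs $(d+\log M)/n$ in prediction risk. We show that for estimating a doubly robust functional the corresponding cost is $\{(d+\log M)\log M\}^{1/2}/n$, the squared radius at which a signal in one of the models can be detected. We consider bounded doubly robust functionals with a positive weight, and a library of generalized linear models for each nuisance function, with one link per library and $d+\log(nM)\le n^{1-\eta}$ for some $\eta>0$. The features of each pair of models in a library must satisfy a sub-Gaussian condition or, for linear sieves, stronger size and boundedness conditions. The models need not be nested or correct. A selector based on a penalized pseudo-risk satisfies an oracle inequality for the error of the functional itself, without knowledge of the approximation errors. For the counterfactual mean, a lower bound over worst-case sub-Gaussian libraries matches it up to a constant, jointly in both approximation errors, both dimensions and both library sizes. If one candidate for either nuisance function is correct, a Wald interval is uniformly valid after selection when $(d+\log M)\log M=o(n)$, and this order cannot be improved in general. The selector is not computationally efficient.
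\end{abstract}

\noindent{\bf keywords} Average Treatment Effect, Doubly Robust, Minimax Rate, Model Selection, Oracle Inequality

\section{Introduction}\label{sec:intro}

The price of letting the data choose a regression model is well understood when the aim is prediction. One pays the approximation error of the best model plus $(d+\log M)/n$, where $d$ is its dimension and $M$ counts its competitors \citep{bbm}. In causal inference and missing data problems, regressions are only a means of estimating a scalar functional, and it is the error of the functional that selection should control. \citet{ctt} posed this problem for doubly robust functionals. Since the bias of the functional cannot be estimated directly, they proposed to minimize a pseudo-risk that measures how much the estimate moves when one nuisance estimator is exchanged for another. They proved an oracle inequality for this pseudo-risk that allows exponentially many candidates. They did not obtain a rate for the error of the selected estimator, and they cautioned that a Wald interval which ignores selection may not be uniformly valid.

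In this paper we determine the price of selection when the candidates are generalized linear models. Suppose that model $k$ for the first nuisance function has dimension $d_k$ and approximation error $\eps_k$, and that its library contains $M_k$ models of dimension at most $d_k$. Put
\[
t_k=\log(nM_k),\qquad \tau_k^2=\frac{\{(d_k+t_k)t_k\}^{1/2}}{n}.
\]
Define $\delta_l$ and $\tau_l$ likewise for model $l$ of the second nuisance function. Under the boundedness and design conditions of Sections~\ref{sec:dr} and~\ref{sec:prelim}, we construct one estimator whose error is of order
\begin{equation}\label{eq:rate}
n^{-1/2}+\cR,\qquad
\cR=\min_{k,l}\Big[\eps_k\delta_l+\min\{\tau_k^2+\eps_k\tau_l,\ \tau_l^2+\delta_l\tau_k\}\Big].
\end{equation}
The term $n^{-1/2}$ comes from a single sample mean that the final selection does not affect, which yields post-selection inference. For the counterfactual mean we show that \eqref{eq:rate} is the minimax rate over worst-case libraries, with no logarithmic gap. The quantity $\tau_k$ is the familiar separation radius for testing against a collection of linear alternatives \citep{bhl}. It can be polynomially smaller than the estimation radius $\rho_k=\{(d_k+t_k)/n\}^{1/2}$.

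Selecting for prediction and then applying double machine learning \citep{dml} gives the remainder $(\eps_k+\rho_k)(\delta_l+\rho_l)$. \citet{gycf} and \citet{gu} recently improved on this product. For the partial linear model, \citet{hs} showed that the bound of \citet{gu} is minimax when a function class is described only by its approximation error and its local Rademacher radius. Their rate has the shape of \eqref{eq:rate}, with that radius, which here corresponds to $\rho$, in place of $\tau$. Its tuning uses the approximation errors, and \citet{hs} list adaptation over libraries as an open direction. Our results show that for unions of generalized linear models the estimation radius can be replaced by the detection radius in every term, adaptively. If one candidate is correct and the other nuisance function is unrestricted, the condition for root-$n$ inference relaxes from $(d+\log M)^2=o(n)$ to $(d+\log M)\log M=o(n)$.

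Gains over the estimation radius are known for prespecified models. Examples include higher order influence functions and double cross-fitting with linear sieves \citep{robins08,lmnr,nr}, and the debiased logistic weighting estimator of \citet{su}, which allows $d$ up to about $n^{2/3}$. \citet{lmrt} adapt along nested smoothness classes, and multiply robust estimators \citep{hw} combine a fixed number of models of fixed dimension. The closest precursor of our penalty is due to \citet{lm}, who obtained it for the squared norm of a Gaussian signal. There the bias has a known sign, so candidates can be compared by the size of their estimates. The bias of a doubly robust functional has no known sign, and one of its two factors may be of order one.

Our construction draws on three existing ideas. We debias each fit by a Taylor expansion in independent copies, as in \citet{kl}. We build preliminary fits whose residuals are nearly orthogonal to all candidate models, a form of multiaccuracy \citep{hkrr} related to the balancing of \citet{gycf}, by defensive forecasting \citep{vts}. Finally, we apply the pseudo-risk of \citet{ctt} to pairwise enlargements of models, in the manner of \citet{gl}. The procedure takes exponential time, and its purpose is to establish what is statistically possible. All proofs are in the Appendix.

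\section{Doubly robust functionals with a positive weight}\label{sec:dr}

We observe $n$ independent copies of $O\sim P$, where $O$ includes covariates $X$. Let $W,U,V,h_4$ be known functions of $O$. For functions $f,g$ of $X$, put
\[
H(f,g)=-Wf(X)g(X)+Ug(X)+Vf(X)+h_4 .
\]
The nuisance functions and the target are
\[
p=\frac{E(U\mid X)}{E(W\mid X)},\qquad b=\frac{E(V\mid X)}{E(W\mid X)},\qquad \psi=E\{H(p,b)\}.
\]
This is the class of \citet{robins08}, which we restrict as follows.

\begin{assumption}\label{as:bd}
For a known $B\ge1$, almost surely $0\le W\le B$, $E(W\mid X)\ge 1/B$, and $|U|,|V|,|h_4|,|p|,|b|\le B$.
\end{assumption}

Write $\ip fg=E\{Wf(X)g(X)\}$, and let $\|\cdot\|$ be the associated norm, which is equivalent to the $L_2(P)$ norm. Double robustness is the identity
\begin{equation}\label{eq:dr}
\psi-E\{H(f,g)\}=\ip{p-f}{b-g}.
\end{equation}

Our running example is the counterfactual mean $\psi=E\{E(Y\mid A=1,X)\}$ for a binary treatment $A$. Here $W=A$, $U=1$, $V=AY$ and $h_4=0$, so that $p=1/\pr(A=1\mid X)$ and $b=E(Y\mid A=1,X)$. The average treatment effect is a difference of two such functionals. Taking $W=1$ gives the expected product of two regressions, and hence the expected conditional covariance.

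\section{Candidate models and the challenges of selection}\label{sec:prelim}

Let $\cK$ and $\cL$ be disjoint, finite, nonempty index sets. For each $j\in\cK\cup\cL$ we are given a linear space $S_j$ of functions of $X$, of dimension at most an integer $d_j\ge1$. The features may have been learned on independent data. We are also given two links, $G_p(x,u)$ and $G_b(x,u)$. Their dependence on $x$ allows an offset, such as a previously trained prediction. We write $G(v)$ for $x\mapsto G\{x,v(x)\}$, and derivatives of $G$ are taken in $u$. The approximation errors are
\[
\eps_k=\inf_{v\in S_k}\|p-G_p(v)\|\quad(k\in\cK),\qquad
\delta_l=\inf_{v\in S_l}\|b-G_b(v)\|\quad(l\in\cL).
\]
Let $M_j$ count the indices $j'$ in the same library as $j$ with $d_{j'}\le d_j$, and set
\[
t_j=\log(nM_j),\quad \alpha_j=(t_j/n)^{1/2},\quad \rho_j=\{(d_j+t_j)/n\}^{1/2},\quad \tau_j^2=\alpha_j\rho_j .
\]
Thus $\alpha_j\le\tau_j\le\rho_j$, and within a library all three are nondecreasing in $d_j$.

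A \emph{pair} $\sigma=\{j,j'\}$ consists of two indices, possibly equal, from the same library. We put $S_\sigma=S_j+S_{j'}$ and let $d_\sigma,t_\sigma,\alpha_\sigma,\rho_\sigma,\tau_\sigma$ be the larger of the two values. We identify $j$ with $\{j,j\}$. For a pair from $\cK$, let $v_\sigma\in S_\sigma$ solve
\begin{equation}\label{eq:pseudo}
\ip{v}{p-G_p(v_\sigma)}=0\qquad(v\in S_\sigma),
\end{equation}
and similarly for $\cL$. Let $d_*=\max_jd_j$ and $t_*=\max_jt_j$, and let $\|\cdot\|_{\psi_2}$ be the sub-Gaussian norm.

\begin{assumption}\label{as:des}
For a known $\eta\in(0,1)$ we have $d_*+t_*\le n^{1-\eta}$. Put $J=\lceil1/\eta\rceil$. The norm $\|\cdot\|$ is nondegenerate on every $S_\sigma$. Each library, with its link $G$, satisfies (a) for all of its pairs or (b) for all of its pairs.
\begin{itemize}
\item[(a)] $|G(x,0)|\le B$, $1/B\le G'\le B$, and $|G^{(i)}|\le B$ for $2\le i\le J+1$. Also $\|v(X)\|_{\psi_2}\le B\|v\|$ for $v\in S_\sigma$.
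\item[(b)] $G(x,u)=o(x)+u$ with $|o|\le B$, and $d_*t_*\le n^{1-\eta}$. Also $\|v\|_\infty^2\le Bd_\sigma\|v\|^2$ for $v\in S_\sigma$, and $\|G(v_\sigma)\|_\infty\le B$.
\end{itemize}
\end{assumption}

In both cases \eqref{eq:pseudo} is the first order condition of a strongly convex problem, so $v_\sigma$ exists and is unique. Case (a) covers arbitrary subsets of a sub-Gaussian covariate vector whose second moment matrix is bounded below. It includes logistic models under strict overlap, because the link can then be modified outside a compact interval. Case (b) is intended for series bases, which are usually not sub-Gaussian. The law of $X$ is unknown, and no smoothness is assumed of it.

Three obstacles stand between these assumptions and \eqref{eq:rate}. First, a fit in model $k$ has estimation error of norm $\rho_k$, so the Cauchy--Schwarz inequality in \eqref{eq:dr} cannot produce $\tau_k$. We need fits whose error is only of order $\alpha_k$ in any fixed direction. Second, if $b$ is poorly approximated, each candidate estimator has its own noise of order $n^{-1/2}$. Selection can inflate this to $\alpha_k$, which far exceeds $\tau_k^2$, so the candidates must be made to share their leading noise. Third, the product $\eps_k\delta_l$ cannot be estimated. The three parts of the next section deal with these in turn.

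\section{Selection by a penalized pseudo-risk}\label{sec:select}

We reserve $N=\lceil n/2\rceil$ observations for evaluation, with empirical measure $\PP_N$. The rest are split into folds of equal size $m$, whose number depends only on $\eta$. The symbol $\PP_m$ denotes the empirical measure of the fold in use. Two pilot folds serve both libraries, and the other folds are divided between the two sides. We describe the side of $p$, with $G=G_p$. The side of $b$ is obtained by exchanging $(p,U,\cK)$ with $(b,V,\cL)$.

We write $[x]_h$ for the projection of $x$ on $[-h,h]$. The constants $\lambda_1,\lambda_2,\lambda_3\ge1$ are chosen sufficiently large, in that order, and $\nu>0$ sufficiently small, all depending only on $(B,\eta)$. If a matrix to be inverted is singular, the estimator is defined arbitrarily.

\subsection{Debiased fits}

Fix a pair $\sigma$ from $\cK$ and a basis $z$ of $S_\sigma$.

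In case (a), let $\widetilde\theta$ solve $\PP_m[z\{U-WG(\theta^Tz)\}]=0$ on the first pilot fold. Compute $\Omega=[\PP_m\{WG'(\widetilde\theta^Tz)zz^T\}]^{-1}$ on the second. For a smooth $F$, define
\[
F[\Delta_1,\ldots,\Delta_J]=\sum_{i=0}^J\frac{F^{(i)}(\widetilde\theta^Tz)}{i!}\prod_{q=1}^i[\Delta_q^Tz]_1 .
\]
An increment of stage $0$ is the zero vector. Given $J$ increments $\Delta_1,\ldots,\Delta_J$ of one stage, computed on disjoint folds, we use a new fold to form an increment of the next stage,
\begin{equation}\label{eq:newton}
\Delta^+=\Delta_1+\Omega\,\PP_m\{z(U-WG[\Delta_1,\ldots,\Delta_J])\}.
\end{equation}
Fix a smooth $1$-Lipschitz function $\phi$ with bounded derivatives that is the identity on $[-B,B]$ and satisfies $|\phi|\le B+1$. The fit is $\widehat p_\sigma=(\phi\circ G)[\Delta_1,\ldots,\Delta_J]$, with increments of stage $J$ from disjoint folds. Put $\gamma_\sigma=(\phi\circ G)'(\widetilde\theta^Tz)$.

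In case (b), compute $\Omega=\{\PP_m(Wzz^T)\}^{-1}$ on the first pilot fold. Starting from $\theta_0=0$ and using a new fold at each step, set
\[
\theta_{i+1}=\theta_i+\Omega\,\PP_m[z\{U-WG(\theta_i^Tz)\}].
\]
The fit is $\widehat p_\sigma=[G(\theta_J^Tz)]_{B+1}$, and $\gamma_\sigma=1$.

A \emph{copy} of a fit uses the same pilot folds and otherwise new folds. Different pairs $\sigma$ share their folds, so the number of folds does not grow with the library.

\subsection{Anchors}

Using two copies of each fit and one more fold, choose
\begin{equation}\label{eq:init}
\widetilde k\in\arg\min_{k\in\cK}\Big[\PP_m\{W\widehat p_k\widehat p_k'-U(\widehat p_k+\widehat p_k')\}+\lambda_1\tau_k^2\Big].
\end{equation}
Multiplying two copies removes the variance of the fit from this criterion. Let $\widetilde p$ be a new copy of the fit in model $\widetilde k$. We correct it so that its residual is nearly orthogonal to every model of the \emph{other} library.

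For each pair $\omega$ from $\cL$, take a $1/2$-net of at most $5^{2d_\omega}$ points in the unit sphere of $S_\omega$, for the norm $\{\PP_m(Wv^2)\}^{1/2}$ of the first pilot fold. Each point $v$ defines a test function $e=[\rho_\omega\gamma_\omega v]_1$ with initial weight $Z_e=5^{-2d_\omega}\exp(-4t_\omega)$. One further weight $Z_0$ starts at $1$. Let $h=2B+1$. For a radius $r$, pass through a new fold. Before its $s$th observation, set
\[
u_s(x)=\Big[\frac{\sum_eZ_e\,e(x)}{2Z_0}\Big]_h .
\]
After seeing the observation, multiply $Z_e$ by $1+\xi_e$ and $Z_0$ by $1+\xi_0$, where
\[
\xi_e=\nu\big(e(X)[U-W\{\widetilde p(X)+u_s(X)\}]-\lambda_1\rho_\omega^2\big),\qquad
\xi_0=\nu\{Wu_s(X)^2-r^2\}.
\]
Do this on the same fold for $r=2^in^{-1/2}$, $i=0,1,\ldots$, up to the first value exceeding $hB^{1/2}$. Let $\widehat r$ be the smallest radius whose final total weight is at most $n^3$, or the largest radius if there is none. With $\bar u=m^{-1}\sum_su_s$ from that run, the \emph{anchor} is $p^\circ=\widetilde p+\bar u$.

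Finally, we screen the fits. Take new copies $\widehat p_\sigma,\widehat p_\sigma'$ for every pair, another copy $\widetilde p'$ in model $\widetilde k$, and one more fold. The pair $\sigma$ is \emph{retained} if
\begin{equation}\label{eq:screen}
\widehat r^{\,2}+\tau_{\widetilde k}^2+\big|\PP_m\{W(\widehat p_\sigma-\widetilde p)(\widehat p_\sigma'-\widetilde p')\}\big|\le\lambda_2\tau_\sigma^2 .
\end{equation}
For $\sigma=\{k,k'\}$, put $f_{kk'}=\widehat p_\sigma$ if $\sigma$ is retained, and $f_{kk'}=p^\circ$ otherwise. We add an index $0$ that stands for the anchor, with $\tau_0=0$, $f_{k0}=f_{0k}=f_{kk}$ and $f_{00}=p^\circ$. The side of $b$ produces $b^\circ$ and $g_{ll'}$ in the same way.

\subsection{The selection criterion}

A candidate is an element $c=(k,l)$ of $(\cK\cup\{0\})\times(\cL\cup\{0\})$, with penalty $\pen(c)=\lambda_3(\tau_k^2+\tau_l^2)$. For $c'=(k',l')$, define the symmetric table
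\[
T(c,c')=\PP_NH(f_{kk'},g_{ll'})
\]
and the pseudo-risk
\[
\widehat B(c)=\max_{c'}\big\{|T(c,c')-T(c,c)|-\pen(c')\big\}+\pen(c).
\]
We select a minimizer $\widehat c$ of $\widehat B$ and report $\widehat\psi=T(\widehat c,\widehat c)$.

The criterion of \citet{ctt} perturbs a candidate by replacing one of its learners. Here a candidate is perturbed by enlarging its models with those of a competitor. A good candidate stays good under enlargement, so its whole row of the table is accurate. By symmetry, that row shares an entry with the selected row.

\section{Theoretical results}\label{sec:theory}

\subsection{An oracle inequality for the functional}

\begin{theorem}\label{thm:upper}
There are constants $C$ and $n_0$, depending only on $(B,\eta)$, such that under Assumptions~\ref{as:bd} and~\ref{as:des} and for $n\ge n_0$, with probability at least $1-1/n$,
\[
\big|\widehat\psi-\psi-(\PP_N-P)H(p^\circ,b^\circ)\big|\le C\big(\cR+n^{-1/2-\eta/4}\big),
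\]
where $\cR$ is defined in \eqref{eq:rate}. The anchors are bounded by $C$ and are independent of the evaluation sample.
\end{theorem}

In particular, $\widehat\psi-\psi=O_P(n^{-1/2}+\cR)$ uniformly over the laws and libraries satisfying the assumptions. Each candidate is charged only for its own dimension and for the models in its library that are no larger. If model $k$ is correct, then $\cR\le\tau_k^2$ however poorly $b$ is approximated. If model $l$ is correct, then $\cR\le\tau_l^2$. The analyst need not know which of these holds.

\subsection{Minimax optimality of the selector}

\begin{theorem}\label{thm:lower}
Consider the counterfactual mean with a binary outcome. Fix $\eta\in(0,1)$ and links that do not depend on $x$, satisfy the derivative bounds in Assumption~\ref{as:des}(a), and have $G_p(0)=2$ and $G_b(0)=1/2$. There are constants $B,n_0$ and $\kappa>0$ with the following property. Let $n\ge n_0$, and let $K,L,d_p,d_b$ be positive integers with
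\[
\max(d_p,d_b)+\log\{n\max(K,L)\}\le n^{1-\eta}.
\]
Then there are a covariate space, a library of $K$ spaces of dimension $d_p$, and a library of $L$ spaces of dimension $d_b$, such that for all $\eps,\delta\in[0,1]$,
\[
\inf_{\widetilde\psi}\sup_P\ \pr\Big(|\widetilde\psi-\psi|\ge\kappa\big[n^{-1/2}+\eps\delta+\min\{\tau_p^2+\eps\tau_b,\ \tau_b^2+\delta\tau_p\}\big]\Big)\ge\frac14 .
\]
Here $\tau_p$ and $\tau_b$ are the common values of $\tau_k$ and $\tau_l$, and the infimum is over all estimators. The supremum is over laws that satisfy Assumptions~\ref{as:bd} and~\ref{as:des}(a) with $\min_k\eps_k\le\eps$ and $\min_l\delta_l\le\delta$.
\end{theorem}

The two theorems determine the worst-case minimax rate, up to a constant, as a function of $(n,\eps,\delta,d_p,d_b,K,L)$. They also show that adaptation to $(\eps,\delta)$ costs at most a constant. A particular library may of course be easier than the worst one of its size.

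\section{Valid inference after selection}\label{sec:inference}

Let $\widehat s^{\,2}$ be the sample variance of $H(p^\circ,b^\circ)$ on the evaluation sample. Fix $\beta\in(0,1)$ and any floor $s_0>0$, which guards against a degenerate variance. With $\Phi$ the standard normal distribution function, define
\[
I_n=\widehat\psi\pm\Phi^{-1}(1-\beta/2)\,N^{-1/2}\max(\widehat s,s_0).
\]

\begin{theorem}\label{thm:ci}
Take any sequence of laws and libraries satisfying Assumptions~\ref{as:bd} and~\ref{as:des} with fixed $(B,\eta)$ and $\cR=o(n^{-1/2})$. Then $I_n$ has length $O(n^{-1/2})$ and $\liminf\pr(\psi\in I_n)\ge1-\beta$. The coverage tends to $1-\beta$ if $\pr(\widehat s\ge s_0)\to1$. If $\min_k\eps_k$ and $\min_l\delta_l$ tend to zero, then exchanging the two halves of the sample and averaging gives an asymptotically linear estimator with influence function $H(p,b)-\psi$.
\end{theorem}

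Since the sequence is arbitrary, the coverage statement is uniform. If some model $j$ in either library is correct, the condition on $\cR$ follows from
\[
(d_j+\log M_j)\log M_j=o(n).
\]
Conversely, Theorem~\ref{thm:lower} with $\eps=0$ and $\delta=1$ shows that if $(d+\log M)\log M/n\to\infty$, then for some libraries no estimator is uniformly root-$n$ consistent.

As an illustration, let well-conditioned sub-Gaussian covariates form $Q\ge2$ groups of size $q$. Suppose that the propensity score is logistic in $s$ unknown groups, with strict overlap, and that the outcome is bounded but otherwise unrestricted. Use all unions of groups up to the size allowed by Assumption~\ref{as:des}, and suppose that this includes the true model. Then $I_n$ is valid when $s^2(q+\log Q)\log Q=o(n)$, without knowledge of $s$. A remainder of order $\rho^2$ would require $s^2(q+\log Q)^2=o(n)$.

\appendix

\section{Appendix: proof of Theorem~\ref{thm:upper}}

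Throughout, $n$ is large, and $x\lesssim y$ means $x\le Cy$. Constants depend on $(B,\eta)$ and on those tuning constants that have already been fixed. The Euclidean norm is $|\cdot|$.

We use three standard inequalities \citep{blm}. Each holds with probability at least $1-2e^{-t}$ for $1\le t\lesssim n$.
\begin{itemize}
\item If $|\zeta|\lesssim1$, then $|(\PP_m-P)\zeta|\lesssim(tE\zeta^2/n)^{1/2}+t/n$.
\item If $\zeta$ is a product of two variables with bounded $\psi_2$ norms, then $|(\PP_m-P)\zeta|\lesssim(t/n)^{1/2}$. By a net argument, vectors and matrices of such products in dimension $d\le n$ deviate by $\lesssim\{(d+t)/n\}^{1/2}$.
\item If $\zeta$ is a vector with $|\zeta|\le D$ and $\sup_{|u|=1}E(u^T\zeta)^2\lesssim1$, then by Talagrand's inequality
\begin{equation}\label{eq:tal}
|(\PP_m-P)\zeta|\lesssim\{(E|\zeta|^2+t)/n\}^{1/2}+Dt/n .
\end{equation}
\end{itemize}

There are at most $n$ values of $d_\sigma$, and at most $M_j^2$ pairs in the library of $j$ with $d_\sigma=d_j$. Hence, for each library,
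\begin{equation}\label{eq:kraft}
\sum_\sigma e^{-4t_\sigma}\le n^{-3}.
\end{equation}
We apply a bound indexed by one pair at level $t=4t_\sigma$, a bound indexed by two pairs at level $4t_\sigma+4t_\omega$, and a bound with no index at level $4\log n$. By \eqref{eq:kraft}, all of them hold together outside an event of probability $O(n^{-2})$. This is the meaning of ``with high probability'' below. Lemmas are stated for $p$ and hold equally for $b$.

\subsection{The debiased fits}

Define
\[
\bar p_\sigma=\phi\{G(v_\sigma)\},\qquad R_\sigma=\widehat p_\sigma-\bar p_\sigma,\qquad
\mathcal N_\sigma(g)=\sup_{v\in S_\sigma,\ \|v\|\le1}|\ip{\gamma_\sigma v}{g}| .
\]
The function $\bar p_\sigma$ is deterministic and $|\bar p_\sigma|\le B+1$. By construction, $|\widehat p_\sigma|$ and $|\gamma_\sigma|$ are $\lesssim1$.

\begin{lemma}\label{lem:fit}
For $k\in\sigma$ we have $\|p-\bar p_\sigma\|\lesssim\eps_k$. With high probability, the pilot folds are such that, for every $\sigma$, the pilot norm on $S_\sigma$ is within a factor $2$ of $\|\cdot\|$ and the following is true. Given the pilot folds, and for $\log n\le t\le8t_*$, each of these bounds has probability at least $1-Ce^{-t}$:
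\begin{itemize}
\item[(i)] $\|R_\sigma\|\lesssim\rho_\sigma+(t/n)^{1/2}$;
\item[(ii)] the orthogonal projection of $R_\sigma$ on a fixed space of dimension at most $s\le2d_*$ has norm $\lesssim\{(s+t)/n\}^{1/2}$;
\item[(iii)] $|\ip g{R_\sigma}|\lesssim(t/n)^{1/2}\{\mathcal N_\sigma(g)+\rho_\sigma+(t/n)^{1/2}\}$ for a fixed $g$ with $|g|\lesssim1$.
\end{itemize}
\end{lemma}

\begin{proof}
For $v\in S_\sigma$, monotonicity of $G$ and \eqref{eq:pseudo} give
\[
\|v-v_\sigma\|^2\lesssim\ip{v-v_\sigma}{G(v)-G(v_\sigma)}=\ip{v-v_\sigma}{G(v)-p}.
\]
Thus $\|v-v_\sigma\|\lesssim\|G(v)-p\|$. Since $G$ and $\phi$ are Lipschitz and $\phi(p)=p$, the first claim follows. Taking $v=0$ gives $\|v_\sigma\|\lesssim1$.

The fits do not depend on the choice of basis, so take $z$ orthonormal and write $v_\sigma=\theta_*^Tz$. On the first pilot fold, $\PP_m(Wzz^T)$ is within $Cn^{-\eta/2}$ of the identity in operator norm, with high probability. This follows from the net bound in case (a) and from the matrix Bernstein inequality in case (b). It gives the equivalence of norms.

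\emph{Case (a).} Strong convexity of the empirical problem gives, for $\Delta=\theta_*-\widetilde\theta$,
\[
|\Delta|\lesssim|\PP_m[z\{U-WG(v_\sigma)\}]|\lesssim\rho_\sigma .
\]
With $\Gamma=E\{WG'(\widetilde\theta^Tz)zz^T\}$, the second pilot fold gives $\|\Omega\|_{\rm op}\lesssim1$ and $\|I-\Omega\Gamma\|_{\rm op}\lesssim\rho_\sigma$. Condition on these events.

Fix any $t$ with $1\le t\lesssim n^{1-\eta}$. Put $a_0=(t/n)^{1/2}$ and $\varrho=\rho_\sigma+a_0$. Then $\varrho\lesssim n^{-\eta/2}$ and $\varrho^J\lesssim a_0$. For $a\ge a_0$, call an increment $\Delta_1$ \emph{$a$-accurate} if $|\Delta_1-\Delta|\lesssim\varrho$ and, for each fixed $u$, $|u^T(\Delta_1-\Delta)|\lesssim a|u|$, each with probability at least $1-Ce^{-t}$.

Let $\Delta_1,\ldots,\Delta_J$ be independent and $a$-accurate, and let $F$ be $G$ or $\phi\circ G$. We claim that for each fixed $g$, with probability at least $1-Ce^{-t}$,
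\begin{equation}\label{eq:taylor}
\begin{gathered}
F[\Delta_1,\ldots,\Delta_J]-F(v_\sigma)=F'(\widetilde\theta^Tz)(\Delta_1-\Delta)^Tz+Q_F,\\
\|Q_F\|\lesssim\varrho^2,\qquad|\ip g{Q_F}|\lesssim a\varrho\|g\| .
\end{gathered}
\end{equation}
By sub-Gaussianity, removing the clipping changes the left side by $O\{\exp(-1/(C\varrho^2))\}$ in norm, which is $O(n^{-2})$. The Taylor expansion of $F(v_\sigma)$ to order $J$ has a remainder of norm $\lesssim\varrho^{J+1}\lesssim a_0\varrho$. What is left of $Q_F$ is a sum over $2\le i\le J$ of fixed bounded functions times
\[
\prod_{q=1}^i\Delta_q^Tz-(\Delta^Tz)^i=\sum_{q=1}^i\{(\Delta_q-\Delta)^Tz\}\,(\Delta^Tz)^{i-q}\prod_{q'<q}\Delta_{q'}^Tz .
\]
Each summand has norm $\lesssim\varrho^i$. Its contribution to $\ip g{Q_F}$ has the form $u_q^T(\Delta_q-\Delta)$, where $u_q$ is independent of $\Delta_q$. By H\"older's inequality, $|u_q|\lesssim\varrho^{i-1}\|g\|$. This proves \eqref{eq:taylor}.

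By \eqref{eq:pseudo}, \eqref{eq:newton} and \eqref{eq:taylor},
\[
\Delta^+-\Delta=(I-\Omega\Gamma)(\Delta_1-\Delta)-\Omega\ip z{Q_G}+\Omega(\PP_m-P)\{z(U-WG[\Delta_1,\ldots,\Delta_J])\}.
\]
The residual in the last term has bounded $\psi_2$ norm. That term is therefore $\lesssim\varrho$ in norm and $\lesssim a_0$ in a fixed unit direction. Hence $\Delta^+$ is $(a_0+\varrho a)$-accurate. Stage $0$ is $\varrho$-accurate, so stage $J$ is $a_0$-accurate.

Now \eqref{eq:taylor} with $F=\phi\circ G$ gives (i). It also gives
\[
|\ip g{R_\sigma}|\lesssim a_0\{\mathcal N_\sigma(g)+\varrho\|g\|\}\lesssim a_0\|g\|,
\]
which implies (iii). Applying it at level $t+2s$ to a $1/2$-net of the unit sphere of the fixed space gives (ii).

\emph{Case (b).} Let $e_i=\theta_i-\theta_*$, $\chi=n^{-\eta/2}$ and $h_i=1+n^{1/2}\chi^i$. We have $|z|^2\le Bd_\sigma$, $\|I-\Omega\|_{\rm op}\lesssim\chi$, and
\begin{equation}\label{eq:rich}
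e_{i+1}=(I-\Omega)e_i+\Omega(\PP_m-P)\{z(U-W\bar p_\sigma-We_i^Tz)\}.
\end{equation}
We show by induction on $i\le J$ that, for $\log n\le t\lesssim t_*$ and any fixed matrix $Q$ with $\|Q\|_{\rm op}\le1$ and rank at most $s$,
\begin{equation}\label{eq:ind}
|Qe_i|\lesssim h_i\{(s+t)/n\}^{1/2}\quad\text{with probability at least }1-Ce^{-t}.
\end{equation}
For $i=0$ this holds because $|\theta_*|\lesssim1$. Assume it for $i$, and use it with rank one at level $10t$. For each $x$, we get $|e_i^Tz(x)|\le C\chi h_i$ except with probability $Ce^{-10t}$. By Fubini's theorem and Markov's inequality, with probability at least $1-Ce^{-t}$ the set of $x$ violating this bound has $P$-measure at most $e^{-9t}$.

The next fold avoids this set with probability at least $1-e^{-t}$. Since $|e_i|\lesssim h_i$ by \eqref{eq:ind}, the set contributes $O(n^{-2})$ to the expectation in \eqref{eq:rich}. Off the set, the residual in \eqref{eq:rich} is $\lesssim1+\chi h_i\lesssim h_{i+1}$. Apply \eqref{eq:tal}, using $E|Q\Omega z|^2\lesssim s$ and $d_\sigma t\lesssim n$. This bounds $Q$ times the second term of \eqref{eq:rich} as required. The induction hypothesis bounds $Q$ times the first term, so \eqref{eq:ind} follows.

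Finally, $h_J\le2$, so the last clipping acts only on the exceptional set and $\|R_\sigma-e_J^Tz\|\lesssim n^{-2}$. Statements (i)--(iii) follow from \eqref{eq:ind}.
\end{proof}

\subsection{The anchors}

From now on we condition on pilot folds as in Lemma~\ref{lem:fit}. The two sides are then independent. Define
\[
E_p=\min_k(\eps_k+\tau_k),\qquad R_p^\circ=\widetilde p-\bar p_{\widetilde k},\qquad x^\circ=p-\bar p_{\widetilde k}-\bar u,
\]
so that $p-p^\circ=x^\circ-R_p^\circ$. Define $E_b$, $R_b^\circ$ and $y^\circ$ analogously.

\begin{lemma}\label{lem:anchor}
With high probability,
\[
\|p-\bar p_{\widetilde k}\|+\tau_{\widetilde k}+\widehat r+\|x^\circ\|\lesssim E_p,\qquad\|\bar u\|^2\lesssim\widehat r^{\,2}+n^{-1}\log n,
\]
and $\mathcal N_\omega(p-p^\circ)\lesssim\rho_\omega$ for every pair $\omega$ from $\cL$.
\end{lemma}

\begin{proof}
Subtract $\PP_m(Wp^2-2Up)$, which does not depend on $k$, from the empirical term in \eqref{eq:init}. The result is
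\[
\PP_m\{W(\widehat p_k-p)(\widehat p_k'-p)-(U-Wp)(\widehat p_k+\widehat p_k'-2p)\}.
\]
Given the fits, its mean is $\ip{\widehat p_k-p}{\widehat p_k'-p}$. Put $e_k=\|p-\bar p_k\|$. By Bernstein's inequality and Lemma~\ref{lem:fit}(i) and (ii), the display differs from $e_k^2$ by at most $C\alpha_k(e_k+\rho_k)\le e_k^2/2+C'\tau_k^2$. For $\lambda_1\ge C'+1$ this gives $e_{\widetilde k}+\tau_{\widetilde k}\lesssim E_p$.

Condition on $\widetilde k$. Since $|x-[x]_1|\le x^2$, every test function satisfies $\|e\|\lesssim\rho_\omega$ and
\begin{equation}\label{eq:clip}
|\ip{e-\rho_\omega\gamma_\omega v}{g}|\lesssim\rho_\omega^2\qquad\text{whenever }|g|\lesssim1 .
\end{equation}
Apply Lemma~\ref{lem:fit}(ii) to $R_p^\circ$ and the space $\gamma_\omega S_\omega$. With \eqref{eq:clip}, this shows that $|\ip e{R_p^\circ}|\le\lambda_1\rho_\omega^2$ for all test functions when $\lambda_1$ is large. Condition on such a $\widetilde p$. Choose $\nu$ so that all $|\xi|\le1/2$ and $8\nu Bh^2\le1$.

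Let $x_0=p-\bar p_{\widetilde k}$, so that $|x_0|\le h$. The conditional expected change in total weight at step $s$ is $\nu$ times
\[
\sum_eZ_e\{\ip e{x_0-R_p^\circ-u_s}-\lambda_1\rho_\omega^2\}+Z_0(\|u_s\|^2-r^2).
\]
The function $u_s$ minimizes $Z_0u^2-u\sum_eZ_ee$ pointwise over $[-h,h]$. Replacing $u_s$ by $x_0$ can therefore only increase the display, and after this replacement it is nonpositive if $r\ge\|x_0\|$. For such $r$, the total weight is a nonnegative supermartingale that starts below $2$. By Markov's inequality, $\widehat r\le2\|x_0\|+n^{-1/2}\lesssim E_p$ with probability at least $1-2n^{-3}$, and the selected run then has total weight at most $n^3$.

Now consider any run and any one weight, with initial value $\pi$ and final value $Z$. Let $E_s$ denote expectation given the past. Since $(1+x)^{-1}\le1-x+2x^2$ for $|x|\le1/2$, the product of the factors $(1+\xi)^{-1}\exp(E_s\xi-2E_s\xi^2)$ is a supermartingale. Hence, except with probability $\pi n^{-3}$,
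\[
\sum_{s=1}^m(E_s\xi-2E_s\xi^2)\le\log(Z/\pi)+\log(n^3/\pi).
\]
With high probability this holds for all weights and all $O(\log n)$ runs. In the selected run, the right side is at most $2\log(n^3/\pi)$.

For a test function, $E_s\xi_e^2\lesssim\rho_\omega^2$ and $\log(n^3/\pi)\lesssim n\rho_\omega^2$. Thus $\ip e{p-p^\circ}\lesssim\rho_\omega^2$. By \eqref{eq:clip} and the net property, $\mathcal N_\omega(p-p^\circ)\lesssim\rho_\omega$.

For $Z_0$ we have $E_s\xi_0-2E_s\xi_0^2\ge\nu\|u_s\|^2/2-Cr^2$. Jensen's inequality then gives the bound on $\bar u$. The bound on $x^\circ$ follows because $E_p^2\ge n^{-1}\log n$.
\end{proof}

For a pair $\sigma=\{k,k'\}$, write $p-f_{kk'}=x-R$, where
\begin{equation}\label{eq:split}
(x,R)=\begin{cases}(x^\circ-w_\sigma,\ R_\sigma)&\text{if $\sigma$ is retained},\\(x^\circ,\ R_p^\circ)&\text{otherwise},\end{cases}
\qquad w_\sigma=\bar p_\sigma-\bar p_{\widetilde k}-\bar u .
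\end{equation}
For $f_{00}$ we use the second line.

\begin{lemma}\label{lem:screen}
With high probability, the following hold for all pairs $\sigma$ from $\cK$. If $\sigma$ is retained, then $\|w_\sigma\|\lesssim\tau_\sigma$ and $\|\widehat p_\sigma-p^\circ\|\lesssim\rho_\sigma$. Whether or not it is retained, $\|x\|\lesssim E_p+\tau_\sigma$, and $\|x\|\lesssim\eps_k$ for each $k\in\sigma$.
\end{lemma}

\begin{proof}
Let $D=\|\bar p_\sigma-\bar p_{\widetilde k}\|$. As in the previous proof, the empirical mean in \eqref{eq:screen} differs from $D^2$ by at most $C\alpha_\sigma(D+\rho_\sigma+\rho_{\widetilde k})$. Either $\rho_{\widetilde k}\le\rho_\sigma$ or $\alpha_{\widetilde k}\ge\alpha_\sigma$, so
\begin{equation}\label{eq:mono}
\alpha_\sigma\rho_{\widetilde k}\le\tau_\sigma^2+\tau_{\widetilde k}^2 .
\end{equation}
The difference is therefore at most $D^2/2+C(\tau_\sigma^2+\tau_{\widetilde k}^2)$.

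Suppose that $\sigma$ is retained. Then $D$, $\widehat r$ and $\tau_{\widetilde k}$ are all $\lesssim\tau_\sigma$. Lemma~\ref{lem:anchor} gives $\|w_\sigma\|\lesssim\tau_\sigma$, and \eqref{eq:mono} gives $\rho_{\widetilde k}\lesssim\rho_\sigma$. Hence $\widehat p_\sigma-p^\circ=w_\sigma+R_\sigma-R_p^\circ$ has norm $\lesssim\rho_\sigma$. Since $x=x^\circ-w_\sigma=p-\bar p_\sigma$, both bounds on $x$ follow.

Suppose that $\eps_k\le\tau_\sigma$ for some $k\in\sigma$. Then $E_p\le2\tau_\sigma$. By Lemmas~\ref{lem:fit} and~\ref{lem:anchor}, the left side of \eqref{eq:screen} is at most $C\tau_\sigma^2$, with $C$ not depending on $\lambda_2$. For $\lambda_2\ge C$, the pair is thus retained. So if $\sigma$ is not retained, then $\eps_k>\tau_\sigma\ge\tau_k$ for each $k\in\sigma$, and $\|x\|=\|x^\circ\|\lesssim E_p\le2\eps_k$.
\end{proof}

\subsection{The table and the selection step}

Put $\psi_N=\psi+(\PP_N-P)H(p^\circ,b^\circ)$ and $\iota=n^{-1/2-\eta/4}$. Consider an entry $T(c,c')=\PP_NH(f,g)$. Let $\sigma$ and $\omega$ be its pairs on the two sides, with $\tau_\sigma=0$ if both indices are $0$, and likewise for $\omega$. Write $p-f=x-R$ and $b-g=y-R'$ as in \eqref{eq:split}.

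\begin{lemma}\label{lem:entry}
With high probability, every entry satisfies
\[
|T(c,c')-\psi_N|\le\|x\|\,\|y\|+C(\tau_\sigma^2+\tau_\omega^2+\iota).
\]
\end{lemma}

\begin{proof}
By \eqref{eq:dr},
\[
T(c,c')-\psi_N=(\PP_N-P)\{H(f,g)-H(p^\circ,b^\circ)\}-\ip{x-R}{y-R'}.
\]
The function in braces equals
\[
(f-p^\circ)(V-Wb^\circ)+(g-b^\circ)(U-Wp^\circ)-W(f-p^\circ)(g-b^\circ).
\]
Each term is bounded, and it vanishes unless the pairs it involves are retained. By Bernstein's inequality and Lemma~\ref{lem:screen}, the first two terms contribute $\lesssim\alpha_\sigma\rho_\sigma=\tau_\sigma^2$ and $\lesssim\tau_\omega^2$. The third contributes $\lesssim\tau_\sigma^2$ if $t_\sigma\ge t_\omega$, on bounding its norm by $C\rho_\sigma$, and $\lesssim\tau_\omega^2$ otherwise.

It remains to bound $\ip R{R'}$, $\ip Ry$ and $\ip x{R'}$. Attach $(\alpha,\rho)=(\alpha_\sigma,\rho_\sigma)$ to the noise $R_\sigma$. Attach $(\alpha,\rho)=(\{n^{-1}\log n\}^{1/2},\rho_{\widetilde k})$ to the noise $R_p^\circ$, for which we argue conditionally on $\widetilde k$. Then $\alpha\rho=\tau_\sigma^2$ in the first case and $\alpha\rho\lesssim\iota$ in the second. Attach $(\alpha',\rho')$ to each noise on the side of $b$ in the same way.

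Take one noise from each side, say $R$ and $R''$, and suppose by symmetry that $\alpha\ge\alpha'$. Let $\mathcal N$ be the seminorm belonging to the space of $R$. Lemma~\ref{lem:fit}(ii), applied to $R''$, gives $\mathcal N(R'')\lesssim\rho$. Since the sides are independent, Lemma~\ref{lem:fit}(iii) then gives
\begin{equation}\label{eq:nn}
|\ip R{R''}|\lesssim\alpha\rho\lesssim\tau_\sigma^2+\tau_\omega^2+\iota .
\end{equation}
This holds for all such choices of noises at once, and so it covers $\ip R{R'}$.

Next, $y=(b-b^\circ)+R_b^\circ-w'$, where $w'=w_\omega$ if $\omega$ is retained and $w'=0$ otherwise. Lemmas~\ref{lem:fit}(iii) and~\ref{lem:anchor} give $|\ip R{b-b^\circ}|\lesssim\alpha\rho$; this bound is not indexed by $\omega$. The term $\ip R{R_b^\circ}$ is covered by \eqref{eq:nn}. Lemma~\ref{lem:fit}(ii) gives $|\ip R{w_\omega}|\lesssim(\alpha+\alpha_\omega)\|w_\omega\|$, which is $\lesssim\tau_\sigma^2+\tau_\omega^2$ when $\omega$ is retained. This bounds $\ip Ry$. The term $\ip x{R'}$ is symmetric.
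\end{proof}

Let $(k,l)$ attain $\cR$. By symmetry, suppose that $\cR=\eps_k\delta_l+\tau_k^2+\eps_k\tau_l$. We choose a candidate $c_*$ as follows.

If $\eps_k>\tau_l$, take $c_*=(k,l)$. Then $\tau_l^2\le\cR$, and Lemma~\ref{lem:screen} gives $\|x\|\,\|y\|\lesssim\eps_k\delta_l$ throughout the row of $c_*$.

If $\eps_k\le\tau_l$, take $c_*=(k,0)$. For $c'=(k',l')$, Lemmas~\ref{lem:anchor} and~\ref{lem:screen} give
\[
\|x\|\,\|y\|\lesssim\eps_k(E_b+\tau_{l'})\le\eps_k(\delta_l+\tau_l)+\eps_k^2+\tau_{l'}^2\le2\cR+\tau_{l'}^2 .
\]

In both cases, by Lemma~\ref{lem:entry} and for $\lambda_3$ large, there is $r_*\lesssim\cR+\iota$ such that
\[
\pen(c_*)\le r_*,\qquad|T(c_*,c')-\psi_N|\le r_*+\pen(c')\quad\text{for all }c' .
\]
It follows that $\widehat B(\widehat c)\le\widehat B(c_*)\le4r_*$. By the definition of $\widehat B(\widehat c)$,
\[
|T(\widehat c,\widehat c)-T(\widehat c,c_*)|\le5r_*-\pen(\widehat c).
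\]
By symmetry of the table, $|T(\widehat c,c_*)-\psi_N|\le r_*+\pen(\widehat c)$. Adding the last two bounds gives $|\widehat\psi-\psi_N|\le6r_*$. \qed

\section{Appendix: proof of Theorem~\ref{thm:lower}}

Constants here depend only on the links and $\eta$. Write $\wedge$ for a minimum. The rate in the theorem is at most a constant times the largest of
\begin{equation}\label{eq:five}
n^{-1/2},\qquad\eps\delta,\qquad(\eps\wedge\tau_b)\tau_b,\qquad(\delta\wedge\tau_p)\tau_p,\qquad(\tau_p\wedge\tau_b)^2 .
\end{equation}
Indeed, suppose that $\tau_p\le\tau_b$. If $\eps\le\tau_b$, use the first expression in the minimum. Otherwise the second is at most $\tau_b^2+\eps\delta$. The case $\tau_b\le\tau_p$ is symmetric.

We prove the bound for each term of \eqref{eq:five} separately. This division follows \citet{hs}, and our parametrization of the laws follows \citet{robins09}. If $K\le n$, then $\tau_p^2=o(n^{-1/2})$. We may therefore assume that $K>n$ when treating a term that involves $\tau_p$, and that $L>n$ for one that involves $\tau_b$.

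\emph{The libraries.} Let $X$ consist of $\max(K,L)$ blocks of $n^3$ coordinates, and let $\mu$ be the standard Gaussian law. We identify a vector $u$ with the function $u^TX$. Suppose that $d_p\ge d_b$; otherwise exchange the roles of the libraries.

Let $S_k$ be spanned by the first $d_p$ coordinates of block $k$. The first $\lceil L/2\rceil$ spaces for $b$ are spanned by the first $d_b$ coordinates of blocks $1,\ldots,\lceil L/2\rceil$. Each of the other $\lfloor L/2\rfloor$ spaces is drawn independently, as a uniformly random $d_b$-dimensional subspace of a uniformly chosen $S_k$. We fix their realization below.

\emph{The laws.} For a unit vector $u$, a level $h\ge1$ and amplitudes $a_p,a_b\ge0$, set
\[
p_u=G_p(a_p[u^TX]_h),\qquad b_u^\pm=G_b(\pm a_b[u^TX]_h).
\]
In every case below, $a_ph$ and $a_bh$ are small enough that $p_u\in[3/2,5/2]$ and $b_u^\pm\in[1/4,3/4]$. The means $m_p=\int p_u\,d\mu$ and $m_b=\int b_u^\pm\,d\mu$ depend neither on $u$ nor on the sign. Define $P_u^\pm$ by
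\[
\pr(X\in dx,A=1)=\frac{\mu(dx)}{m_p},\qquad\pr(X\in dx,A=0)=\frac{\{p_u(x)-1\}\mu(dx)}{m_p},
\]
with $\pr(Y=1\mid A=1,X)=b_u^\pm$ and $Y=0$ when $A=0$. Its nuisance functions are $p_u$ and $b_u^\pm$. Its target is $\psi^\pm=\int p_ub_u^\pm\,d\mu/m_p$, which does not depend on $u$. With $\xi=[u^TX]_h$, symmetry of $\mu$ and the lower bounds on $G_p'$ and $G_b'$ give
\begin{equation}\label{eq:gap}
\psi^+-\psi^-=\frac1{2m_p}\int\{G_p(a_p\xi)-G_p(-a_p\xi)\}\{G_b(a_b\xi)-G_b(-a_b\xi)\}\,d\mu\gtrsim a_pa_b .
\end{equation}

Let $P_0$ be the law built in the same way from the constants $m_p$ and $m_b$. Direct calculation gives
\[
\int\frac{dP_u^\pm\,dP_{u'}^\pm}{dP_0}=1+\frac{\mathrm{cov}_\mu(p_u,p_{u'})}{m_p(m_p-1)}+\frac{\mathrm{cov}_\mu(b_u^\pm,b_{u'}^\pm)}{m_pm_b(1-m_b)}\le1+C(a_p^2+a_b^2)|u^Tu'| .
\]
The inequality holds because the maximal correlation of a Gaussian pair is the absolute value of its correlation. For any prior on $u$, each of the two mixtures of $(P_u^\pm)^{\otimes n}$ therefore has chi-squared divergence from $P_0^{\otimes n}$ at most
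\begin{equation}\label{eq:chi}
E\exp(\Lambda|u^Tu'|)-1,\qquad\Lambda=Cn(a_p^2+a_b^2),
\end{equation}
where $u,u'$ are independent draws from the prior. When \eqref{eq:chi} tends to zero, \eqref{eq:gap} and Le Cam's argument give the required bound at rate $a_pa_b$.

If $u,u'$ are uniform on a unit sphere in dimension $d$, then $E\exp(\Lambda u^Tu')\le\exp\{\Lambda^2/(2d)\}$. Writing $\mathcal E_d=E\exp(\Lambda|u^Tu'|)$, we obtain $\mathcal E_d\le2\exp[\min\{\Lambda,\Lambda^2/(2d)\}]$. Considering $d\le\log M$ and $d>\log M$ separately gives
\begin{equation}\label{eq:sphere}
\mathcal E_d/M\le2M^{-1/2}\qquad\text{if }\Lambda\le\tfrac14\{(d+\log M)\log M\}^{1/2}.
\end{equation}

\emph{Membership in the class.} Every space contains $0$, so $\min_k\eps_k\lesssim a_p$ and $\min_l\delta_l\lesssim a_b$.

When $h=\log n$, we finally replace $\mu$ by its conditional law given $|u^TX|\le h$. This changes the product laws by $o(1)$ in total variation and preserves \eqref{eq:gap}. It also removes the clipping, so a model is exactly correct if its space contains $u$.

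All the covariate laws used here have densities bounded by a constant times the Gaussian density, and second moment matrices bounded below. Assumptions~\ref{as:bd} and~\ref{as:des}(a) thus hold for large $B$.

\emph{The five terms.} Let $c_0>0$ be a small constant.
\begin{enumerate}
\item For $(\eps\wedge\tau_b)\tau_b$, take $h=\log n$, $a_p=c_0(\eps\wedge\tau_b)$ and $a_b=c_0\tau_b$. Draw $u$ uniformly from the unit sphere of one of the first $\lceil L/2\rceil$ spaces for $b$, chosen uniformly. A model for $b$ is then correct, and $\min_k\eps_k\le\eps$. These spaces are orthogonal, so \eqref{eq:chi} is at most $\mathcal E_{d_b}/\lceil L/2\rceil$. Since $L>n$, this tends to zero by \eqref{eq:sphere}.

\item For $(\delta\wedge\tau_p)\tau_p$, argue in the same way with the $K$ spaces $S_k$.

\item For $(\tau_p\wedge\tau_b)^2$, take $h=\log n$ and $a_p=a_b=c_0(\tau_p\wedge\tau_b)$. Draw $u$ uniformly from the unit sphere of one of the $\lfloor L/2\rfloor$ random spaces, chosen uniformly. Both libraries then contain a correct model.

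Average \eqref{eq:chi} over the random spaces. Two draws use the same space with probability $1/\lfloor L/2\rfloor$. Otherwise they are independent, each uniform on the sphere of a uniformly chosen $S_k$. The average is therefore at most $\mathcal E_{d_b}/\lfloor L/2\rfloor+\mathcal E_{d_p}/K$, which tends to zero by \eqref{eq:sphere}. Fix a realization for which \eqref{eq:chi} does not exceed its average. This choice does not depend on $(\eps,\delta)$.

\item For $\eps\delta$, take $h=1$, $a_p=c_0\eps$ and $a_b=c_0\delta$, with $u$ uniform on the unit sphere of the whole first block. Here $\Lambda\lesssim n$ and the dimension is $n^3$. Using $e^x-1\le xe^x$ and the Cauchy--Schwarz inequality, \eqref{eq:chi} is $O(n^{-1/2})$.

\item For $n^{-1/2}$, let $u$ be the first coordinate vector, which lies in a space of each library. Take $h=1$, condition $\mu$ on $|u^TX|\le1$, and set $a_p=c_0$ and $a_b=c_0n^{-1/2}$. Both libraries contain a correct model, and \eqref{eq:gap} still holds. The two product laws have Kullback--Leibler divergence $\lesssim c_0^2$, so the two-point bound applies.
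\end{enumerate}
This proves the theorem. \qed

\section{Appendix: proof of Theorem~\ref{thm:ci}}

By Theorem~\ref{thm:upper}, $\widehat\psi-\psi=(\PP_N-P)H(p^\circ,b^\circ)+o_P(n^{-1/2})$. Condition on the training half, and let $s^2$ be the variance of the bounded variable $H(p^\circ,b^\circ)$. Then $\widehat s$ is bounded and $\widehat s-s=o_P(1)$.

Fix $s_1\in(0,s_0)$. On the event $s\ge s_1$, the Berry--Esseen theorem shows that the interval without the floor has coverage $1-\beta+o(1)$. On the event $s<s_1$, Chebyshev's inequality bounds the noncoverage of $I_n$ by $C_\beta s_1^2/s_0^2+o(1)$. Taking $s_1$ small proves both coverage claims.

If both approximation errors tend to zero, Lemmas~\ref{lem:fit} and~\ref{lem:anchor} give $\|p^\circ-p\|+\|b^\circ-b\|=o_P(1)$. By Chebyshev's inequality,
\[
(\PP_N-P)\{H(p^\circ,b^\circ)-H(p,b)\}=o_P(n^{-1/2}).
\]
Averaging over the two halves proves the last claim. \qed

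\end{document}
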